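# A PAC RL Algorithm for Arbitrary POMDPs with One Rewind per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents for partially observable tasks are often trained in simulators whose state can be saved and restored, but not read. For general POMDPs and policies with memory, the known sample complexity bounds in this setting are exponential in the horizon. We prove a polynomial bound. If the saved states cover the hidden states that a good policy visits, with coefficient $C$, then one rewind per episode suffices to match that policy to within $\epsilon$. No observability, separation or mixing condition is needed. The bound scales as $C^2/\epsilon^4$, and both exponents are optimal. Without the rewind, or without coverage, exponentially many episodes are necessary. The method has a parallel in the latent state alignment idea of Guo, Doroudi and Brunskill.

## 1 INTRODUCTION

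In many reinforcement learning (RL) problems the agent cannot see the state of its environment, but can return to it during training. An emulator or a virtual machine can be restored from a snapshot that the learner cannot interpret. A robot with reversible moves can retrace its steps without knowing where it is. We ask what this ability is worth in a partially observable Markov decision process (POMDP).

There are two classical answers. Trajectory trees (Kearns et al., 1999) apply to every POMDP and to policies with memory, but a single tree costs about $|A|^H$ simulator calls at horizon $H$. Methods based on a restart distribution (Kakade and Langford, 2002; Bagnell et al., 2003) have polynomial cost when the restarts resemble the states visited by a good policy. In POMDPs, however, their guarantees concern memoryless policies. Applying them to policies with memory means treating histories as states, so the restarts must then cover exponentially many histories.

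This leaves the following question, which to our knowledge has remained open.

> Given resets that cover only the hidden states, can the best history-dependent policy of an arbitrary POMDP be learned from polynomially many samples?

We show that it can, and that each saved state needs to be restored only once.

Our method has a parallel in an idea of Guo, Doroudi and Brunskill (2016). They observed that models estimated separately for different actions carry unrelated labelings of the hidden states. Their remedy is to attach two actions to one hidden state, estimate the moments of the resulting triple $(a,s,a')$, and plan with value vectors written in whatever labeling the moments provide. They need full rank transition, observation and reward matrices in order to recover the states.

We attach two entire future policies to one hidden state. The correlation of their payoffs is the inner product of their value vectors. These moments need not identify any state. They do determine all the measured value vectors up to one common isometry, and we prove that this weaker alignment is enough for control. Our results are as follows.

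- Every finite POMDP can be learned from $\tilde O(\mathrm{poly}(|S|,|A|,|Z|,H)\,C^2/\epsilon^4)$ episodes with one rewind each (Theorem 1). Here $C$ measures the coverage of a single comparator policy. The rewind may be unreliable, and $|S|$ may be replaced by a linear dimension.
- The factor $C^2/\epsilon^4$ is optimal, and neither the rewind nor the coverage can be dropped (Theorem 2).
- If moves are deterministic and can be undone, no simulator is needed, however noisy or aliased the sensors are (Corollary 1).

These are statements about samples. Our algorithm searches over models and policies and is not computationally efficient. Planning alone is PSPACE-hard in POMDPs (Papadimitriou and Tsitsiklis, 1987). We have not optimized the exponents of the other parameters.

## 2 BACKGROUND AND RELATED WORK

Learning general POMDPs takes exponentially many episodes (Krishnamurthy et al., 2016). After Guo et al. (2016), a line of work removed the conditions on transitions while keeping a condition on observations: one observation, or a short window of them, must determine the distribution of the hidden state (Jin et al., 2020; Liu et al., 2022; Golowich et al., 2022). Extensions to predictive state representations assume a known, well-conditioned set of core tests (Chen et al., 2023). Kwon et al. (2024) single out these two requirements as limitations of the existing theory. Coverage-based guarantees for evaluating history-dependent policies also assume that the future reveals the state (Zhang and Jiang, 2025). We assume none of this. Distinct states may have identical observation distributions, and may differ only under a long, unknown policy.

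Other work gives the learner extra feedback during training. Lee et al. (2023) obtain polynomial bounds for all POMDPs when the hidden states are disclosed after each episode. Guo et al. (2024) allow extra observations from visited states, and require distinct states to have separated observation distributions. The closest access model to ours is that of Krishnamurthy et al. (2025), who combine a restart distribution with a local simulator. Their positive result allows rich observations, but is for Block MDPs, where each observation determines the state. Hidden Markov models can be learned from conditional samples (Kakade et al., 2023; Liu and Moitra, 2024), but that setting has no actions and allows many samples from each chosen history.

Several of our tools are borrowed. Describing a system by tests is due to Rivest and Schapire (1994) and Littman et al. (2001). Growing a set of tests from counterexamples comes from automata learning (Angluin, 1987; Beimel et al., 2000). Estimating a square from two continuations is double sampling (Baird, 1995), and Kwon et al. (2022) use such second moments for a static hidden context. Our progress measure combines barycentric spanners (Awerbuch and Kleinberg, 2008) with an optimism and volume argument like that of Jiang et al. (2017). The step specific to this paper is Lemma 4, which reduces the exponentially many continuations of a policy to polynomially many tests.

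## 3 PROBLEM SETTING

A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations, a horizon $H$, and an initial distribution $\mu_1$. At step $h$ the agent takes action $a_h$, and $(z_h,s_{h+1})$ is drawn from $P_h(\cdot,\cdot\mid s_h,a_h)$. Only $z_h$ is seen.

Rewards are included in the observations, so the return $R\in[0,1]$ is a known function of $(a_1,z_1,\dots,a_H,z_H)$. A policy $\pi$ maps each history $\tau_h=(a_1,z_1,\dots,a_{h-1},z_{h-1})$ to a distribution over actions. We write $V^\pi$ for its expected return and $q_h^\pi$ for the law of $s_h$.

**Tests.** A *basic test* at step $h$ is a policy for steps $h,\dots,H$, together with a payoff in $[-1,1]$ computed from the actions and observations of those steps. Its $\alpha$-vector gives the expected payoff from each starting state. The basic test that always pays 1 is written $\mathbf 1$.

A *test* is a finite formal combination $t=\sum_k w_kt_k$ of basic tests. It has $\alpha$-vector $\alpha^t=\sum_kw_k\alpha^{t_k}$ and *weight* $|t|=\sum_k|w_k|$. To execute a test of weight at most 1, pick $k$ with probability $|w_k|$, run $t_k$, and multiply its payoff by the sign of $w_k$. With the remaining probability, pay 0. From state $s$, the result lies in $[-1,1]$ and has mean $\alpha^t(s)$. At step $H+1$ a test is just a constant.

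For a basic test $t$ at step $h+1$, let $azt$ be the test at step $h$ that takes action $a$, continues with $t$ if it observes $z$, and otherwise pays 0. Extend this operation linearly. Then
$$\alpha^{azt}=B_{haz}\,\alpha^t,\qquad (B_{haz}f)(s)=\sum_{s'}P_h(z,s'\mid s,a)f(s').$$

Let $\mathcal V_h$ be the space of $\alpha$-vectors of tests at step $h$. The *dimension* of the POMDP is $\max_h\dim\mathcal V_h$. It is at most $|S|$. If each kernel $P_h$ has rank $k$, it is also at most $k|A|$, however many states there are.

**Paired episodes.** In a *paired episode* the learner names a step $h$. The environment draws two hidden states $(s,s')$ from a fixed, unknown distribution $\nu_h$. The learner acts from $s$ until the end of the episode, and then acts from $s'$ with fresh randomness. Let $\mu_h$ be the law of $s$. For $h=1$ this is the initial distribution.

We make three assumptions.

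1. The learner knows an upper bound $d$ on the dimension.
2. The pairs have a known *fidelity* $\rho\in(0,1]$. That is, for all $h$ and all $f:S\to\mathbb R$,
$$\mathbb E_{\nu_h}[f(s)f(s')]\ge\rho\,\mathbb E_{\mu_h}[f(s)^2].\tag{1}$$
3. The policy $\pi$ to be matched satisfies $C^\pi\le C$ for a known $C\ge1$, where
$$C^\pi=\max_{h\le H}\sum_s\frac{q_h^\pi(s)^2}{\mu_h(s)},$$
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

The first assumption always holds with $d=|S|$.

The second holds with $\rho=1$ in a simulator. We run any fixed exploration policy for $h-1$ steps, save the state, finish the episode, and rewind once. It also holds when the rewind succeeds with probability $\rho$ and otherwise gives an independent draw from $\mu_h$. This is the perturbed identity coupling of Guo et al. (2016), applied to states instead of actions.

The third concerns only one policy's marginals over hidden states. If $\mu_h(s)\ge1/C$ for all $h$ and $s$, it holds for every policy.

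A *model* is a POMDP together with distributions $\nu_1,\dots,\nu_H$. The learner uses any class $\mathcal M$ of models that satisfy Assumptions 1 and 2 and that includes the true one. One choice is all such models with $|S|$ states. Our bounds do not depend on the size of $\mathcal M$. Hats denote quantities computed in a candidate model $\widehat M$.

## 4 ALGORITHM

Running tests separately reveals only their average payoffs, and differences between hidden states can cancel in these averages. Running two tests in a paired episode reveals
$$G_h(t,t')=\mathbb E_{\nu_h}\big[\alpha^t(s)\,\alpha^{t'}(s')\big].$$
By (1), $G_h(u,u)$ is small only if $\alpha^u$ is small in $L_2(\mu_h)$. So any model that matches the measured moments must reproduce the linear relations among the true $\alpha$-vectors, even if its states have nothing to do with the true states.

It remains to decide which tests to measure. Our algorithm, Paired Episode RL (PERL), builds a library $\Lambda_h$ of tests for each step.

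> **Algorithm 1: PERL**
>
> **Input:** $\mathcal M$, $C$, $\epsilon$, and the parameters $\eta,T,N$ of Section 5.1.
>
> 1. Set $\Lambda_h\gets\{\mathbf 1\}$ for $h=1,\dots,H+1$, and measure the moments.
> 2. Repeat at most $T$ times:
>    - (a) Among consistent models $\widehat M\in\mathcal M$ and policies $\pi$ with $\widehat C^\pi\le C$, choose a pair whose value $\widehat V^\pi$ is within $\epsilon/4$ of the supremum.
>    - (b) For each nonzero test $t$ in NewTests$(\widehat M,\pi)$ at a step $h\le H$, add $t/|t|$ to $\Lambda_h$. Measure the new moments.
>    - (c) If $\overline G_1(t_\emptyset,\mathbf 1)\ge\widehat V^\pi-\epsilon/2$, return $\pi$.
>
> If step (a) is infeasible or the loop ends, return any policy.

### 4.1 Measuring Moments

The tests measured at step $h\le H$ are
$$\Gamma_h=\Lambda_h\cup\{azt:\ a\in A,\ z\in Z,\ t\in\Lambda_{h+1}\}.$$
For each ordered pair $t,t'\in\Gamma_h$ not yet measured, we run $N$ fresh paired episodes, executing $t$ from $s$ and $t'$ from $s'$. The average product of the two payoffs is $\overline G_h(t,t')$.

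### 4.2 Model Estimation

A model is *consistent* if $|\widehat G_h(t,t')-\overline G_h(t,t')|\le\eta$ for every pair measured so far. Step (a) is optimistic, but it lets a model propose only policies that are covered in that same model. The true coverage coefficients are never estimated.

### 4.3 New Tests

Fix $\widehat M$ and $\pi$. For a history $\tau$, let $t_\tau$ be the basic test that continues $\pi$ as though $\tau$ had occurred, and pays the return of the completed sequence. In particular, $G_1(t_\emptyset,\mathbf 1)=V^\pi$.

There are exponentially many tests $t_\tau$. We keep only a few signed averages of them, with weights computed in the candidate model.

> **Algorithm 2: NewTests$(\widehat M,\pi)$**
>
> For $h=1,\dots,H$:
>
> 1. Take an orthonormal basis $(e_{h,i})_i$ of $\widehat{\mathcal V}_h$, viewed as a subspace of $L_2(\widehat\mu_h)$. It has at most $d$ elements.
> 2. Set $w_{h,i}(\tau)=\widehat{\mathbb E}^\pi\big[e_{h,i}(s_h)\,\mathbb I\{\tau_h=\tau\}\big]$.
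> 3. Form the following tests, at steps $h$ and $h+1$ respectively:
> $$\psi_{h,i}=\sum_\tau w_{h,i}(\tau)\,t_\tau,\qquad \chi_{h,i,a,z}=\sum_\tau w_{h,i}(\tau)\,\pi(a\mid\tau)\,t_{\tau az}.$$
>
> Return $t_\emptyset$ and all the tests $\psi_{h,i}$ and $\chi_{h,i,a,z}$.

Executing one of these tests means drawing an imaginary past and continuing $\pi$ from it in the real environment.

## 5 THEORY

### 5.1 PAC Theorem Setup

Let $V_C^*=\sup\{V^\pi:C^\pi\le C\}$, where the supremum is over history-dependent, possibly randomized, policies. If an optimal policy has $C^\pi\le C$, then $V_C^*$ is the optimal value. For $\epsilon,\delta\in(0,1)$, set
$$\eta=\frac{\rho\,\epsilon^2}{3072\,C H^2d^4|Z|^2},\qquad T=\lfloor Hd\log_2(1/\eta)\rfloor+1,$$
$$K=H\big(8Td|A|^2|Z|^2\big)^2,\qquad N=\lceil2\eta^{-2}\ln(2K/\delta)\rceil.$$
The notation $\tilde O$ hides polylogarithmic factors in all parameters, including $1/\delta$.

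### 5.2 PAC Theorem

**Theorem 1.** *Under Assumptions 1–3, PERL uses at most*
$$KN=\tilde O\!\left(\frac{H^7d^{12}|A|^4|Z|^8\,C^2}{\rho^2\,\epsilon^4}\right)$$
*paired episodes. With probability at least $1-\delta$, it returns a policy with $V^\pi\ge V_C^*-\epsilon$.*

We state the lemmas here and prove them in the appendix. The first controls the sampling error.

**Lemma 1.** *PERL measures at most $K$ moments. With probability at least $1-\delta$, every estimate is within $\eta$ of its true value, so the true model is always consistent.*

The remaining lemmas are stated on this event. Say that a test *costs at most $W$* over a set of tests if it is a combination of members of that set whose coefficients have $\ell_1$ norm at most $W$. The next lemma is the alignment step: a linear relation that holds in the true model also holds in every consistent model.

**Lemma 2.** *Let $\widehat M$ be consistent, and let $u$ and $u'$ cost at most $W$ and $W'$ over $\Gamma_h$. Then*
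$$|\widehat G_h(u,u')-G_h(u,u')|\le2\eta WW'.$$
*If also $\|\alpha^u\|_\infty\le\eta W$, then $\|\widehat\alpha^u\|_{L_2(\widehat\mu_h)}\le W\sqrt{3\eta/\rho}$.*

We obtain such relations by replacing each test $t$ with a surrogate $\tilde t$ built from the library. Surrogates depend on the true model and appear only in the analysis.

**Lemma 3.** *From the true model and the libraries at the start of a round, one can define a linear map $t\mapsto\tilde t$ at each step, and a set of tests called* spanned, *such that:*

1. *If $t$ is a spanned test at step $h$, then $\tilde t$ costs at most $2d|t|$ over $\Lambda_h$, and $\|\alpha^{\tilde t}-\alpha^t\|_\infty\le2d\eta|t|$.*
2. *At step $H+1$ every test is spanned, and $\tilde t$ has the same constant value as $t$.*
3. *At most $T-1$ rounds produce a test that is not spanned.*

We next express a candidate's predicted value through at most $Hd$ residuals.

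**Lemma 4.** *Let $\widehat C^\pi\le C$, and define*
$$u_{h,i}=\sum_{a,z}az\,\tilde\chi_{h,i,a,z}-\tilde\psi_{h,i}.$$
*Then*
$$\widehat V^\pi=\widehat G_1(\tilde t_\emptyset,\mathbf 1)+\sum_{h=1}^H\sum_i\big\langle e_{h,i},\widehat\alpha^{u_{h,i}}\big\rangle_{L_2(\widehat\mu_h)}.\tag{2}$$
*Moreover, $|\psi_{h,i}|\le\sqrt C$ and $\sum_{a,z}|\chi_{h,i,a,z}|\le|Z|\sqrt C$.*

The errors of different steps are added in (2) and never multiplied. This is why the bound is polynomial in $H$. Together, the last three lemmas give the following.

**Lemma 5.** *Let $\widehat M$ be consistent at the start of a round, and let $\widehat C^\pi\le C$. If every test in NewTests$(\widehat M,\pi)$ is spanned, then $|\widehat V^\pi-V^\pi|\le\epsilon/4$.*

*Proof sketch of Theorem 1.* The true model stays consistent, so optimism gives $\widehat V^\pi\ge V_C^*-\epsilon/4$ in every round. Any policy that passes step (c) is therefore near-optimal. By Lemma 5, a policy can fail only if it produces a test that is not spanned. By Lemma 3, this happens in fewer than $T$ rounds. Appendix D gives the details. ∎

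The theorem has two consequences. The first concerns the permutation environments of Rivest and Schapire (1994), here with known inverse actions and arbitrary noisy sensors.

**Corollary 1.** *Suppose the POMDP is time-homogeneous, each action changes the state deterministically and has a known inverse action, and $\mu_1(s)\ge1/C$ for all $s$. Then an $\epsilon$-optimal $H$-step policy can be learned from ordinary episodes of length at most $3H$. The number of episodes and the success probability are those of Theorem 1 with $\rho=1$.*

**Corollary 2.** *Suppose that in every model in $\mathcal M$, every policy has coverage coefficient at most $C$. Then, with the same $\tilde O$ bound and success probability, one can find a model whose trajectory distribution is within $\epsilon$ of the true one in total variation, for all policies simultaneously.*

### 5.3 Lower Bound

**Theorem 2.** *Let $H\ge4$, $\epsilon\le1/20$, $C\ge1$ and $\rho\in(0,1]$. There are two families of POMDPs, with two actions and two observations, for which finding an $\epsilon$-optimal policy with probability $3/4$ has the following worst-case cost.*

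*(a) The first family has three states, pairs of fidelity $\rho$, and an optimal policy with $C^\pi=C$. The number of paired episodes must be at least*
$$\frac1{2500}\min\left\{\frac{C^2}{\rho^2\epsilon^4},\ \frac{2^{H-2}}{\epsilon^2}\right\}.$$

*(b) The second family has two states, and $C^\pi=1$ for every policy. A learner that may start from any $\mu_h$, but gets no second run, needs at least $2^{H-2}/(2500\epsilon^2)$ episodes.*

In (a), the first term is the smaller one as soon as $H\ge2+2\log_2(C/(\rho\epsilon))$. Hence no bound that is polynomial in the other parameters can improve the exponent of $C$, $\rho$ or $\epsilon$ in Theorem 1. Letting $C$ grow in (a) shows that rewinding without coverage is not enough. Part (b) shows that coverage without rewinding is not enough.

## 6 CONCLUSION

We have shown that coverage of the hidden states and one rewind per episode make every finite POMDP learnable from polynomially many samples, against history-dependent policies. The hidden states never have to be recovered. It suffices to align value vectors across policies.

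Several questions remain. Our exponents in $d$, $|A|$, $|Z|$ and $H$ are probably far from optimal. Our lower bound is for one rewind per episode, and more rewinds may improve the rate in $\epsilon$. It would also be useful to handle large observation spaces, and to replace the optimistic search with calls to an ordinary planner.

## A Appendix Overview

Section B records three standard facts. Section C proves Lemmas 1–5. Section D proves Theorem 1 and its corollaries, and Section E proves Theorem 2.

## B Helper Lemmas

### B.1 Hoeffding's Inequality

The average of $N$ independent, identically distributed variables in $[-1,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/2}$.

### B.2 Exchange Lemma

Let $v_1,\dots,v_k$ be a basis and let $v=\sum_jc_jv_j$. Replacing $v_j$ by $v$ multiplies $|\det(v_1,\dots,v_k)|$ by $|c_j|$. This holds because the determinant is multilinear and alternating.

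### B.3 Divergence Lemma

Let $P$ and $Q$ be distributions with the same finite support, and suppose $L=P/Q\ge1/2$. Then
$$\mathrm{KL}(Q\|P)\le\mathbb E_Q(L-1)^2.$$
Indeed, $-\ln L\le-(L-1)+(L-1)^2$ for $L\ge1/2$, and $\mathbb E_QL=1$. We also use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

## C Main Lemmas

### C.1 Lemma 1 and Proof

Each round adds at most $1+d+d|A||Z|\le3d|A||Z|$ tests to each library. Hence $|\Lambda_h|\le4Td|A||Z|$ and $|\Gamma_h|\le8Td|A|^2|Z|^2$. So at most $K$ moments are measured.

Every member of $\Gamma_h$ has weight at most 1. Given $(s,s')$, the two payoffs are independent, with means $\alpha^t(s)$ and $\alpha^{t'}(s')$. Their product lies in $[-1,1]$ and has mean $G_h(t,t')$.

Each moment uses fresh episodes. Conditional on everything before it is measured, B.1 bounds its failure probability by $\delta/K$. A union bound finishes the proof. ∎

### C.2 Lemma 2 and Proof

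For $t,t'\in\Gamma_h$, both $\widehat G_h(t,t')$ and $G_h(t,t')$ are within $\eta$ of $\overline G_h(t,t')$. Both forms are bilinear, which gives the first claim.

For the second claim, apply (1) in the candidate model:
$$\rho\,\|\widehat\alpha^u\|_{L_2(\widehat\mu_h)}^2\le\widehat G_h(u,u)\le G_h(u,u)+2\eta W^2\le\eta^2W^2+2\eta W^2\le3\eta W^2.\qquad∎$$

### C.3 Lemma 3 and Proof

A test $t$ at step $H+1$ has a constant value $c$ with $|c|\le|t|$, and $c$ is the same in every model. Set $\tilde t=c\mathbf 1$ and call $t$ spanned. Properties 1 and 2 hold at this step.

Now fix $h\le H$ and let $k=\dim\mathcal V_h\le d$. Choose $b_1,\dots,b_k$ in the compact set
$$U=\{f\in\mathcal V_h:\|f\|_\infty\le1\}$$
to maximize the absolute determinant. Normalize the determinant so that this maximum is 1.

From the finite set
$$\{\alpha^\phi:\phi\in\Lambda_h\}\cup\{\eta b_1,\dots,\eta b_k\}\subseteq U,$$
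choose $v_1,\dots,v_k$ with the largest absolute determinant, and call that value $D_h$. Then $\eta^d\le D_h\le1$, so the $v_j$ form a basis of $\mathcal V_h$. Let $J$ be the set of indices $j$ for which $v_j=\alpha^{\phi_j}$ with $\phi_j\in\Lambda_h$. The other $v_j$ have sup norm at most $\eta$.

For a test $t$, write $\alpha^t=\sum_jc_j(t)v_j$ and define
$$\tilde t=\sum_{j\in J}c_j(t)\,\phi_j.$$
This map is linear. Call $t$ spanned if $|c_j(t)|\le2|t|$ for every $j$. In that case $\sum_j|c_j(t)|\le2d|t|$, and
$$\|\alpha^t-\alpha^{\tilde t}\|_\infty=\Big\|\sum_{j\notin J}c_j(t)v_j\Big\|_\infty\le2d\eta|t|.$$
This proves Property 1.

If $t$ is not spanned, then by B.2, adding $t/|t|$ to $\Lambda_h$ more than doubles $D_h$. No $D_h$ ever decreases, and $\prod_hD_h$ stays in $[\eta^{Hd},1]$. So this happens in at most $\lfloor Hd\log_2(1/\eta)\rfloor=T-1$ rounds. ∎

### C.4 Lemma 4 and Proof

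Define
$$X_h=\widehat{\mathbb E}^\pi\big[\widehat\alpha^{\tilde t_{\tau_h}}(s_h)\big].$$
Then $X_1=\widehat G_1(\tilde t_\emptyset,\mathbf 1)$. For a complete sequence $\tau$, the test $t_\tau$ is the constant $R(\tau)$. Property 2 of Lemma 3 therefore gives $X_{H+1}=\widehat V^\pi$.

For a history $\tau$ at step $h$, put
$$u_\tau=\sum_{a,z}\pi(a\mid\tau)\;az\,\tilde t_{\tau az}-\tilde t_\tau.$$
Conditioning on $(\tau_h,s_h)$ and averaging over $(a_h,z_h,s_{h+1})$ in the candidate model gives
$$X_{h+1}-X_h=\widehat{\mathbb E}^\pi\big[\widehat\alpha^{u_{\tau_h}}(s_h)\big].\tag{3}$$

Since $\widehat C^\pi<\infty$, the state $s_h$ lies in the support of $\widehat\mu_h$ almost surely. On that support, the function $\widehat\alpha^{u_\tau}\in\widehat{\mathcal V}_h$ equals $\sum_i\langle e_{h,i},\widehat\alpha^{u_\tau}\rangle e_{h,i}$. Substituting into (3),
$$X_{h+1}-X_h=\sum_i\sum_\tau w_{h,i}(\tau)\,\langle e_{h,i},\widehat\alpha^{u_\tau}\rangle.$$
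The maps $t\mapsto\tilde t$ and $t\mapsto azt$ are linear, so $\sum_\tau w_{h,i}(\tau)u_\tau=u_{h,i}$. Hence
$$X_{h+1}-X_h=\sum_i\langle e_{h,i},\widehat\alpha^{u_{h,i}}\rangle.$$
Summing over $h$ proves (2).

Finally, the Cauchy–Schwarz inequality gives
$$\sum_\tau|w_{h,i}(\tau)|\le\sum_s\widehat q_h^\pi(s)\,|e_{h,i}(s)|\le\Big(\sum_s\frac{\widehat q_h^\pi(s)^2}{\widehat\mu_h(s)}\Big)^{1/2}\|e_{h,i}\|_{L_2(\widehat\mu_h)}\le\sqrt C.$$
This bounds $|\psi_{h,i}|$. Since $\sum_a\pi(a\mid\tau)=1$, it also bounds $\sum_a|\chi_{h,i,a,z}|$ for each $z$. ∎

### C.5 Lemma 5 and Proof

Let $W=4d|Z|\sqrt C$. Fix $h$ and $i$, and omit them from the subscripts of $u$, $\psi$ and $\chi$. By Lemmas 3 and 4, the cost of $u$ over $\Gamma_h$ is at most
$$2d\Big(|\psi|+\sum_{a,z}|\chi_{a,z}|\Big)\le2d(1+|Z|)\sqrt C\le W.$$

In the true model, conditioning on the first step of $t_\tau$ gives
$$\alpha^{t_\tau}=\sum_{a,z}\pi(a\mid\tau)\,B_{haz}\,\alpha^{t_{\tau az}}.$$
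Multiplying by $w_{h,i}(\tau)$ and summing over $\tau$ yields $\alpha^\psi=\sum_{a,z}B_{haz}\alpha^{\chi_{a,z}}$. Therefore
$$\alpha^u=\sum_{a,z}B_{haz}\big(\alpha^{\tilde\chi_{a,z}}-\alpha^{\chi_{a,z}}\big)-\big(\alpha^{\tilde\psi}-\alpha^\psi\big).$$
The operators $B_{haz}$ do not increase the sup norm, so Lemma 3 gives $\|\alpha^u\|_\infty\le\eta W$.

Lemma 2 now bounds each inner product in (2) by $W\sqrt{3\eta/\rho}$ in absolute value. There are at most $Hd$ of them, and our choice of $\eta$ gives
$$HdW\sqrt{3\eta/\rho}=\epsilon/8.$$

It remains to treat the first term of (2). The test $t_\emptyset$ is spanned and has weight 1. Lemmas 2 and 3 give
$$|\widehat G_1(\tilde t_\emptyset,\mathbf 1)-G_1(\tilde t_\emptyset,\mathbf 1)|\le4d\eta,\qquad |G_1(\tilde t_\emptyset,\mathbf 1)-V^\pi|\le2d\eta.$$
Altogether, $|\widehat V^\pi-V^\pi|\le\epsilon/8+6d\eta\le\epsilon/4$. ∎

## D Main Theorem

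**Proof of Theorem 1.** By Lemma 1, at most $KN$ paired episodes are used. We have
$$K=\tilde O(H^3d^4|A|^4|Z|^4),\qquad N=\tilde O\!\left(\frac{C^2H^4d^8|Z|^4}{\rho^2\epsilon^4}\right),$$
and their product is the stated bound.

Work on the event of Lemma 1. The true model, together with any policy that has $C^\pi\le C$, is feasible in step (a). So in every round $\widehat V^\pi\ge V_C^*-\epsilon/4$. If step (c) returns $\pi$, then
$$V^\pi\ge\overline G_1(t_\emptyset,\mathbf 1)-\eta\ge\widehat V^\pi-\epsilon/2-\eta\ge V_C^*-\epsilon.$$

Suppose all the new tests of a round are spanned. Then Lemma 5 gives
$$\overline G_1(t_\emptyset,\mathbf 1)\ge V^\pi-\eta\ge\widehat V^\pi-\epsilon/4-\eta\ge\widehat V^\pi-\epsilon/2,$$
so the algorithm returns in that round. By Lemma 3, at most $T-1$ rounds are not of this kind. The algorithm therefore returns through step (c) within $T$ rounds. ∎

**Proof of Corollary 1.** By time-homogeneity, a test for step $h$ can be run from the beginning of an ordinary episode. Run the first test for $H-h+1$ steps. Apply the inverses of the actions taken, in reverse order, which restores the initial state. Then run the second test.

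This takes at most $3H$ steps and is a paired episode with $s'=s\sim\mu_1$. So $\rho=1$, and every policy satisfies $C^\pi\le C\max_h\sum_sq_h^\pi(s)^2\le C$. Apply Theorem 1. ∎

**Proof of Corollary 2.** Replace the loop of PERL by the following one, again limited to $T$ rounds. Look for two consistent models, a policy, and a return function with values in $[0,1]$, such that the two predicted values differ by more than $\epsilon/2$. If they exist, add and measure the new tests of both models. Otherwise output any consistent model. The libraries at most double in size, so Lemma 1 holds with $4K$ in place of $K$.

Lemmas 2–5 apply to any return function. If all the new tests of a round were spanned, both predictions would be within $\epsilon/4$ of the true value, which is a contradiction. By Lemma 3, the loop therefore outputs a model within $T$ rounds.

At that point the output and the true model are both consistent. They agree to within $\epsilon/2$ for every policy and every return function. Taking the return function to be the indicator of a set of trajectories gives the bound in total variation. ∎

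## E Lower Bound

**Proof of Theorem 2.** Both families are variants of the standard combination lock (Krishnamurthy et al., 2016). The lock carries a hidden sign, which cancels the signal in any single run that has not observed it.

*Construction for (a).* Let $\gamma=5\epsilon\le1/4$, $S=\{-1,0,1\}$ and $A=Z=\{-1,1\}$. The family is indexed by a code $x=(x_2,\dots,x_{H-1})\in A^{H-2}$.

- The initial state is uniform on $\{-1,1\}$. Step 1 displays it and leaves it unchanged.
- At steps $2,\dots,H-1$ the observation is always 1. The state is unchanged if $a_h=x_h$, and becomes 0 otherwise.
- At step $H$, observation $y$ has probability $(1+\gamma\,y\,a_Hs_H)/2$. The return is $(1+y)/2$.

For $h\ge2$, let $\mu_h(1)=\mu_h(-1)=1/(2C)$, with the remaining mass on 0. For every $h$, let $s'=s$ with probability $\rho$, and otherwise draw $s'$ independently from $\mu_h$. Then
$$\mathbb E f(s)f(s')=\rho\,\mathbb E f^2+(1-\rho)(\mathbb E f)^2,$$
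so (1) holds. The optimal policy plays $x$ and then the displayed sign. Its value is $(1+\gamma)/2$ and its coverage coefficient is $C$.

*Success identifies the code.* For any policy, let $p_x$ be the probability that it plays $x$ at steps $2,\dots,H-1$. This probability does not depend on the true code, and $\sum_xp_x=1$. Under code $x$ the policy has value at most $(1+\gamma p_x)/2$, so $\epsilon$-optimality requires $p_x\ge3/5$. A policy is therefore $\epsilon$-optimal for at most one code.

Consider a learner that uses $n$ episodes and succeeds with probability at least $3/4$ for every code. Let $P_x$ be the law of its transcript and output under code $x$. Let $Q$ be the same law when $\gamma$ is replaced by 0, which does not depend on $x$.

The success events for different codes are disjoint, so their average probability under $Q$ is at most $2^{-(H-2)}\le1/4$. Hence the average of $\mathrm{TV}(Q,P_x)$ over codes is at least $1/2$. Pinsker's and Jensen's inequalities give
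$$2^{-(H-2)}\sum_x\mathrm{KL}(Q\|P_x)\ge\tfrac12.\tag{4}$$

*Information in one paired episode.* Let $(a,y)$ and $(a',y')$ be the final actions and observations of the two runs. Let $I$ and $I'$ indicate whether each run agrees with $x$ at all the steps among $2,\dots,H-1$ that it executes. The learner's action probabilities cancel in the likelihood ratio. Given the starting states, the ratio of $P_x$ to $Q$ for this episode is
$$(1+\gamma\,ayIs)(1+\gamma\,a'y'I's').$$
There are two cases.

- If the episode starts at $h\ge2$, its transcript is independent of $(s,s')$ under $Q$. We have $\mathbb Es=\mathbb Es'=0$ and $\mathbb E ss'=\rho/C$. The likelihood ratio of the transcript is thus $L=1+\gamma^2(\rho/C)\,aa'yy'II'$.
- If it starts at $h=1$, both states are displayed and $L$ is the product above. Then $L=1$ unless one of the runs plays all of $x$, and in any case $|L-1|\le3\gamma$.

In both cases $L\ge(1-\gamma)^2\ge1/2$. Let $n_x$ count the episodes that start at step 1 and play $x$ in some run, so that $\sum_xn_x\le2n$. The chain rule and B.3 give
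$$\mathrm{KL}(Q\|P_x)\le\frac{n\rho^2\gamma^4}{C^2}+9\gamma^2\,\mathbb E_Qn_x.\tag{5}$$
Averaging over $x$ and using (4),
$$n\left(\frac{625\,\rho^2\epsilon^4}{C^2}+\frac{450\,\epsilon^2}{2^{H-2}}\right)\ge\frac12,$$
which proves (a).

*Construction for (b).* Remove the state 0, and let a wrong action replace the state by a fresh uniform sign. Under every policy, $s_h$ is uniform at every step. With each $\mu_h$ uniform, $C^\pi=1$ for all $\pi$.

After a wrong action the final state is independent of the history. So a policy again has value at most $(1+\gamma p_x)/2$, and (4) holds as before.

Consider a single run that starts at $h\ge2$, or that starts at $h=1$ and does not play $x$. Given its history, the final state is a uniform sign, so $L=1$. In the remaining case $|L-1|\le\gamma$. Thus (5) holds without its first term, which proves (b). ∎
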